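# Beyond Truncation: The Exact Fidelity–Stability Frontier of Finite-Rollout Power-Likelihood Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxRL and RL2ML approximate the power-likelihood gradient $p^{-\gamma}\nabla_\theta p$ from $N$ rollouts by truncating a pass@k series. On prompts with success probability at least $p_0$, their relative bias decays like $(1-p_0)^N$. This paper determines the best exponential rate over all estimators whose update scale is subexponential in $N$, for every $p_0$ and every $\gamma>0$. The optimal exponent does not depend on $\gamma$. As $p_0\to0$ it is $\pi^2/2$ times the truncation exponent, and it equals the unconstrained Chebyshev exponent exactly when $p_0\ge1/4$. It is attained by changing each RL2ML coefficient by a factor $1+o(1)$, so second moments are asymptotically unchanged. For $\gamma\ne1$ the change can preserve the subcritical or supercritical update geometry, whereas at $\gamma=1$ no monotone update scale beats the exponent of MaxRL. For nonnegative mixtures of pass@k objectives, the optimal exponent is given by an arithmetic–geometric mean, and the gain over truncation tends to $\pi/2$.

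## 1 Introduction

In Reinforcement Learning with Verifiable Rewards (RLVR), the performance of a model on a prompt $x$ is measured by its success probability $p=p_\theta(x)$. Ordinary policy gradient follows $\nabla_\theta p$, and maximum likelihood follows $p^{-1}\nabla_\theta p$. MaxRL [1] approximates the second direction with $N$ rollouts by truncating a series. RL2ML [2] extends the construction to $p^{-\gamma}\nabla_\theta p$. It describes each estimator by its group-level update scale $\alpha_K$, the factor applied to the mean successful score when $K$ rollouts succeed.

RL2ML also proposes a frontier between fidelity and stability [2, Appendix C]. Fidelity asks for relative bias at most $\delta$ whenever $p\ge p_0$, and stability caps the update scale. That frontier is derived approximately and only among truncated series. For small $\delta$ and $p_0$, it calls for about $\log(1/\delta)/p_0$ rollouts.

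However, stability does not force truncation. Take $\gamma=1$, put $\lambda=(1-p_0)/(1+p_0)$, and use the alternating scale $\alpha_K=1-(-\lambda)^K$, in the manner of Good and Toulmin [3]. This scale lies in $[0,2]$. Its relative bias on $[p_0,1]$ is $|1-(1+\lambda)p|^N\le\lambda^N$, which roughly doubles the MaxRL exponent for small $p_0$.

This paper finds where such improvements end. The table lists the optimal exponent $d$ in $\delta=e^{-dN+o(N)}$ for each class of estimators. AGM denotes the arithmetic–geometric mean.

| Class | Exponent | As $p_0\to0$ | At $p_0=1/4$ |
|---|---|---|---|
| Truncation; monotone scales at $\gamma=1$ | $\kappa_0=-\log(1-p_0)$ | $p_0$ | 0.288 |
| Nonnegative pass@k mixtures | $\kappa_+=\dfrac{\pi p_0}{2\,\mathrm{AGM}(1,1-p_0)}$ | $\frac{\pi}{2}p_0$ | 0.451 |
| All stable estimators; stable monotone scales at $\gamma\ne1$ | $\kappa$ (Theorem 3.2) | $\frac{\pi^2}{2}p_0$ | 1.099 |
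| No constraint (classical [4]) | $\kappa_\infty=\log\dfrac{1+\sqrt{p_0}}{1-\sqrt{p_0}}$ | $2\sqrt{p_0}$ | 1.099 |

There are four contributions. First, we prove a lower bound for all stable estimators and attain it by a vanishing perturbation of RL2ML. Second, we evaluate the optimal exponent at every $p_0$. Third, we show that $\gamma=1$ is the only positive power at which monotone update geometry lowers the exponent. Fourth, we determine the exponent for nonnegative pass@k mixtures.

Section 2 gives the setup, Section 3 states the frontier, and Section 4 adds shape constraints. Section 5 discusses earlier work and Section 6 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions

Fix $\gamma>0$ and $p_0\in(0,1)$, and write $q_0=1-p_0$ and $n=N-1$. Unless stated otherwise, asymptotics are as $N\to\infty$ with $\gamma$ and $p_0$ fixed. We write $\|\cdot\|_J$ for the supremum norm on $J$.

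Draw $N$ independent rollouts $z_i\sim m_\theta(\cdot\mid x)$, with rewards $r_i\in\{0,1\}$ and scores $S_i=\nabla_\theta\log m_\theta(z_i\mid x)$. Let $K=\sum_ir_i$. A *table* is a real vector $(\alpha_1,\dots,\alpha_N)$. It defines the estimator
$$\hat g=\frac{\alpha_K}{K}\sum_{i=1}^Nr_iS_i,$$
with $\hat g=0$ when $K=0$. Put $\beta_{K-1}=N\alpha_K/K$ and $B_{j,m}(p)=\binom mjp^j(1-p)^{m-j}$. The Bernstein representation [2, Theorem 2.1; 5] states that
$$\mathbb E\hat g=w(p)\nabla_\theta p,\qquad w=\sum_{j=0}^n\beta_jB_{j,n}.$$
Equivalently, $pw(p)=\sum_{K\ge1}\alpha_KB_{K,N}(p)$. Every real polynomial $w$ of degree at most $n$ comes from exactly one table.

**Definition 2.1 (Fidelity and stability).** The *error* of a table is
$$\delta=\max_{p_0\le p\le1}|p^\gamma w(p)-1|.$$
A sequence of tables indexed by $N$ is *stable* if $\max_K|\alpha_K|\le e^{o(N)}$.

Stability thus covers every constant or polynomial cap on the update scale.

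### 2.2 RL2ML Estimator

RL2ML uses
$$w_{\gamma,N}(p)=\sum_{j=0}^{n}\frac{(\gamma)_j}{j!}(1-p)^j,\qquad \alpha_K^{(\gamma,N)}=\frac{\Gamma(N+\gamma)\,\Gamma(K+1)}{\Gamma(N+1)\,\Gamma(K+\gamma)},$$
where $(\gamma)_j$ is the rising factorial. These tables are stable and have $\alpha_N^{(\gamma,N)}=1$. They increase in $K$ in the subcritical regime $\gamma<1$ and decrease in the supercritical regime $\gamma>1$. At $\gamma=1$ they are constant and give MaxRL. The triad estimators of [2] have weight $w_{\gamma,M}$ with $M\le N$, so their error is at least that of $w_{\gamma,N}$.

### 2.3 Kernel Representation of the Error

The *kernel* of a table is the polynomial $F=\gamma w+pw'=\sum_{j=0}^nf_jB_{j,n}$. It reduces all values of $\gamma$ to one problem. Let $c_N=\Gamma(N+\gamma)/(\Gamma(N)\Gamma(\gamma))$, which grows polynomially in $N$.

**Proposition 2.2 (Kernel representation).** Every table satisfies
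$$p^\gamma w(p)=\int_0^px^{\gamma-1}F(x)\,dx,\qquad \rho_j:=\frac{\alpha_{j+1}}{\alpha_{j+1}^{(\gamma,N)}}=\frac1{c_N}\sum_{i=0}^j\frac{(\gamma)_i}{i!}f_i.\tag{1}$$
If $d>0$ and $\delta\le e^{-dN}$ along a sequence of tables, then
$$\|F\|_{[p_0,1]}\le e^{-dN+o(N)}\quad\text{and}\quad\|F\|_{[0,1]}\ge\gamma-o(1).\tag{2}$$

The proof is in Appendix A.2. By (1), the RL2ML kernel is $c_N(1-p)^n$. Since $p^\gamma w_{\gamma,N}(p)=1$ at $p=1$, the RL2ML error is
$$c_N\int_{p_0}^1x^{\gamma-1}(1-x)^n\,dx=e^{-\kappa_0N+O(\log N)}.$$

## 3 The Fidelity–Stability Frontier

### 3.1 Matching Lower and Upper Bounds

Let $\mathcal P_m$ be the set of real polynomials $\sum_{j=0}^mf_jB_{j,m}$ with $f_0=1$ and all $|f_j|\le1$. Define
$$e_m(p_0)=\min_{P\in\mathcal P_m}\|P\|_{[p_0,1]},\qquad\kappa(p_0)=\sup_{m\ge1}\frac1m\log\frac1{e_m(p_0)}.$$
Vandermonde's identity gives $\mathcal P_m\mathcal P_{m'}\subset\mathcal P_{m+m'}$, so the supremum is also the limit as $m\to\infty$.

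**Theorem 3.1 (Exact frontier).** For every $\gamma>0$ and $p_0\in(0,1)$:

1. Every stable sequence of tables has $\delta\ge e^{-\kappa(p_0)N-o(N)}$.
2. There are tables with $\delta\le e^{-\kappa(p_0)N+o(N)}$ and $\max_K|\alpha_K/\alpha_K^{(\gamma,N)}-1|\to0$.

The proof is in Appendix A.3. To read part 2 in terms of noise, let $\mu_x$ and $\Sigma_x$ be the mean and covariance of a successful score. Conditioning on $K$, as in [2], gives
$$\mathbb E[\hat g\hat g^\top]=\mathbb E\bigl[\alpha_K^2(\mu_x\mu_x^\top+\Sigma_x/K);\,K\ge1\bigr].$$
The optimal tables therefore have the second-moment matrix of RL2ML up to a factor $1+o(1)$. This holds uniformly over policies and prompts, including prompts with $p<p_0$.

### 3.2 Value of the Optimal Exponent

Below $p_0=1/4$, the graph of $\kappa$ is a parametric curve with two branches. For $0<a<1$, $b>a$ and $\operatorname{Re}\zeta>0$, use principal square roots and set
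$$h(\zeta)=\frac2\pi\int_0^a\frac{\sqrt{\zeta^2+a^2}\,\sqrt{\zeta^2+b^2}}{\sqrt{(a^2-t^2)(b^2-t^2)}}\;\frac{t\operatorname{artanh}t}{\zeta^2+t^2}\,dt.$$
Let $s=s_0-h$, where
$$s_0(\zeta)=\begin{cases}\pi&\text{on branch I},\\[1mm] 2\arctan\left(\sqrt{\dfrac{b^2-1}{1-a^2}}\;\dfrac{\sqrt{\zeta^2+a^2}}{\sqrt{\zeta^2+b^2}}\right)&\text{on branch II, where }b>1.\end{cases}$$

**Theorem 3.2 (Value of the exponent).** The function $\kappa$ is continuous, and the following hold.

1. $\kappa(p_0)\le\kappa_\infty(p_0)$, with equality if and only if $p_0\ge1/4$.
2. On either branch, each $a\in(0,1)$ determines a unique $b$ with $s(0)=0$. For this $b$ and $\phi=s(\infty)$,
$$\kappa\bigl(\sin^2(\phi/2)\bigr)=\int_0^\infty\bigl(\phi-s(x)\bigr)\,dx.$$
The two branches, together with their common limit as $a\to1$, cover every $p_0\in(0,1/4)$.
3. As $p_0\to0$, we have $\kappa(p_0)=\frac{\pi^2}{2}p_0+O(p_0^2)$.

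The proof is in Appendix A.4. As $\delta\to0$, the two theorems show that $(1+o(1))\log(1/\delta)/\kappa(p_0)$ rollouts are necessary and sufficient. The ratio of this budget to the RL2ML budget tends to $\kappa_0/\kappa$, which approaches $2/\pi^2\approx0.203$ as $p_0\to0$.

At $\gamma=1$ there is also a bound with no error term. If $0\le\alpha_K\le2$ for all $K$, then $1-pw\in\mathcal P_N$, so $\delta\ge e^{-\kappa(p_0)N}$ for every $N$.

### 3.3 Estimators Beyond the Success Count

The lower bound also covers baselines, the scores of failed rollouts, nonlinear processing of scores, and early stopping within the budget $N$.

**Proposition 3.3 (Reduction to tables).** Let $\hat g$ be any possibly randomized function of $(r_i,S_i)_{i\le N}$ with $\|\hat g\|\le A\max_i\|S_i\|$. Suppose that
$$\|\mathbb E\hat g-p^{-\gamma}\nabla_\theta p\|\le\delta\,\|p^{-\gamma}\nabla_\theta p\|$$
for every one-parameter softmax policy on three responses with $p\ge p_0$. Then some table has error at most $\delta$ and $\max_K|\alpha_K|\le(N+1)A$.

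The proof is in Appendix A.5. Part 1 of Theorem 3.1 therefore applies to every such estimator with $A=e^{o(N)}$.

## 4 The Frontier Under Shape Constraints

### 4.1 Monotone Update-Scale Geometry

Call a table *monotone* if $\alpha_1,\dots,\alpha_N$ is nondecreasing or nonincreasing. Every RL2ML table is monotone, while the alternating table of Section 1 is not. The cost of this requirement is discontinuous in $\gamma$.

**Theorem 4.1 (Rigidity at maximum likelihood).** If $\gamma<1$, the tables in part 2 of Theorem 3.1 can be chosen strictly increasing with $\alpha_N=1$. If $\gamma>1$, they can be chosen strictly decreasing with $\alpha_N=1$. If $\gamma=1$, every sequence of monotone tables has $\delta\ge e^{-\kappa_0N-o(N)}$.

The proof is in Appendix A.6. Among the members of RL2ML with $\gamma>0$, MaxRL is thus the only one whose exponent is optimal within its own update geometry.

### 4.2 Nonnegative Mixtures of Pass@k

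RL2ML objectives also have the form $\sum_{k=1}^N\lambda_k\,\mathrm{pass@}k$ with $\lambda_k\ge0$, where $\mathrm{pass@}k=1-(1-p)^k$. Equivalently, $w$ has nonnegative coefficients as a polynomial in $1-p$. Call such a table a *pass@k mixture*.

**Theorem 4.2 (Frontier for pass@k mixtures).** For every $\gamma>0$, every sequence of pass@k mixtures, stable or not, has $\delta\ge e^{-\kappa_+N-o(N)}$, where
$$\kappa_+=\kappa_+(p_0)=\frac{\pi p_0}{2\,\mathrm{AGM}(1,1-p_0)}.$$
This exponent is attained by mixtures whose weights $\lambda_k$ are $1+o(1)$ times those of RL2ML, uniformly in $k$.

The same argument gives the exponent of the constrained Chebyshev problem studied by Barré, Taylor and d'Aspremont [6].

**Corollary 4.3 (Constrained Chebyshev exponent).** Fix $C>1$. Consider polynomials $P$ of degree at most $N$ with $P(1)=1$ whose monomial coefficients have $\ell^1$ norm at most $C$. The minimum of $\|P\|_{[0,q_0]}$ over these polynomials is $e^{-\kappa_+N+o(N)}$.

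Both proofs are in Appendix A.7.

## 5 Related Work

**Finite-rollout objectives in RLVR.** MaxRL [1] introduced the truncated likelihood objective. RL2ML [2] introduced its power-law extension, the update scale, and the fidelity–stability question studied here. Davis and Recht [5] express induced objectives in the Bernstein basis and approximate smooth targets at rate $1/N$. Zhang [7] shows that fixed-size estimators with reward-dependent coefficients realize exactly the polynomial weights, and obtains nonpolynomial weights by uncapped stopping. SERA [8] uses the finite-rollout fidelity of MaxRL to allocate rollouts. Li, Qian and Mou [9] cancel a fixed number of bias terms for a different objective. We know of no earlier determination of the optimal bias exponent for stable estimators with a fixed budget.

**Polynomials with constrained coefficients.** At $\gamma=1$ our problem resembles estimation of the unseen. There Good and Toulmin [3] used alternating coefficients, and Wu and Yang [10] used Chebyshev polynomials to determine the risk exponent for support size up to constant factors. Polyanskiy, Suresh and Wu [11] analyze related bias–variance programs by complex analysis. Güntürk and Li [12] obtain polynomial approximation rates with bounded, quantized Bernstein coefficients. Borwein, Erdélyi and Kós [13] study how small a polynomial with bounded monomial coefficients can be on an interval. For the problem in Corollary 4.3, [6] gives general upper bounds, and exact values when $C$ is near either end of its range.

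**Analytic methods.** The proofs draw on weighted potential theory [14] and on Rakhmanov's idea of a saturated region, where zeros occupy every lattice point [15]. The function $h$ is a Keldysh–Sedov solution of a mixed boundary problem [16]. The passage from a zero density to an entire function follows the construction of multipliers in [17], and the pass@k construction uses Hermite's contour formula [18].

## 6 Conclusion

Series truncation does not attain the fidelity–stability frontier. For small $p_0$, the optimal bias exponent is larger by a factor $\pi/2$ among pass@k mixtures and by a factor $\pi^2/2$ among all stable estimators. The full gain is compatible with monotone update geometry at every positive power except maximum likelihood.

These results concern gradient bias as $N\to\infty$. They give no rate for the $o(1)$ terms and make no claim about training performance. At a given $N$ and cap, the best table solves a semi-infinite linear program. For $\gamma>1$ our tables inherit the growth $\alpha_1\asymp N^{\gamma-1}$ of RL2ML, and the exact exponent under a constant cap remains open in that regime.

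## Appendix A: Proofs and Derivations

### A.1 Polynomial Estimates

For $P=\sum_{j=0}^mf_jB_{j,m}$, write
$$|P|_m=\max_j|f_j|,\qquad\tilde P(t)=\sum_j\binom mjf_jt^j=(1+t)^mP\Bigl(\frac t{1+t}\Bigr).$$
We use four facts. The first two are the classical inequalities of Bernstein–Walsh and Markov [18, 19].

**(F1)** For complex $z$, we have $|P(z)|\le\|P\|_{[p_0,1]}e^{mg(z)}$. Here $g(z)=\log|x+\sqrt{x^2-1}|\ge0$ with $x=(1+p_0-2z)/q_0$. The function $g$ is harmonic off $[p_0,1]$, with $g(0)=\kappa_\infty$ and $g'(0)=-1/\sqrt{p_0}$ along the real axis. It follows that $\kappa\le\kappa_\infty$, and that $0\le\kappa(p_0)-\kappa(p')\le g(p')$ for $0<p'<p_0$. Hence $\kappa$ is continuous.

**(F2)** On an interval of length $\ell$, we have $\|P^{(k)}\|\le(2m^2/\ell)^k\|P\|/k!$.

**(F3)** For complex $z$, we have $|P(z)|\le|P|_m(|z|+|1-z|)^m$. Conversely, if $|P(z)|\le C(|z|+|1-z|)^m$ on $\mathbb C$, then $|P|_m\le(m+1)C$. Indeed $|\tilde P(t)|\le C(1+|t|)^m$, and Cauchy's estimate gives $|f_j|\le C/B_{j,m}(j/m)\le(m+1)C$.

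**(F4)** For $0<\tau<1$, let $P_\tau=\sum_j\tau^jf_jB_{j,m}$. Then
$$|P_\tau(p)|=(1-p+\tau p)^m\left|P\Bigl(\frac{\tau p}{1-p+\tau p}\Bigr)\right|\le\left|P\Bigl(\frac{\tau p}{1-p+\tau p}\Bigr)\right|\qquad(0\le p\le1).$$

**Lemma A.1 (Subexponential slack does not change the exponent).** Let $F_m$ be real polynomials of degree at most $m$, along a sequence $m\to\infty$. If $|F_m|_m\le e^{o(m)}$ and $\|F_m\|_{[0,1]}\ge e^{-o(m)}$, then $\|F_m\|_{[p_0,1]}\ge e^{-\kappa(p_0)m-o(m)}$.

**Proof.** Suppose that $F=F_m$ has $\|F\|_{[p_0,1]}\le e^{-dm+o(m)}$ along a subsequence. We show that $d\le\kappa(p_0)$.

Let $p_1$ maximize $|F|$ on $[0,1]$. The Bernstein coefficients of $F(p_1+(1-p_1)p)$ are the averages $\mathbb Ef_{j+\mathrm{Binom}(m-j,p_1)}$, and this substitution maps $[p_0,1]$ into itself. After making it and dividing by $F(p_1)$, we may assume that $f_0=1$.

Fix $\tau\in(0,1)$ and choose $i$ maximizing $\tau^i|f_i|$. Then $|f_i|\ge\tau^{-i}$, so $i=o(m)$. The polynomial
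$$H=\sum_{j=0}^{m-i}\frac{f_{i+j}}{f_i}B_{j,m-i}$$
has $H_\tau\in\mathcal P_{m-i}$.

Let $\Delta$ be the forward difference in the index of $f$, so that $F(p)=(1+p\Delta)^mf_0$ and $f_iH(p)=(1+\Delta)^i(1+p\Delta)^{m-i}f_0$. Expanding $1+\Delta=(1+p\Delta)+(1-p)\Delta$ gives
$$f_iH(p)=\sum_{k=0}^i\binom ik(1-p)^k\frac{(m-k)!}{m!}F^{(k)}(p).$$
For $i\le m/2$, (F2) therefore yields
$$\|H\|_{[p_0,1]}\le\|F\|_{[p_0,1]}\sum_{k\ge0}\frac{(4im/q_0)^k}{k!^2}\le\|F\|_{[p_0,1]}\,e^{4\sqrt{im/q_0}}\le e^{-dm+o(m)}.$$
By (F4), $H_\tau$ obeys the same bound on an interval $[p_\tau,1]$, where $p_\tau\downarrow p_0$ as $\tau\uparrow1$. Thus $d\le\kappa(p_\tau)$, and continuity of $\kappa$ finishes the proof. ∎

### A.2 Proof of Proposition 2.2

**Restatement.** The kernel satisfies (1), and $\delta\le e^{-dN}$ implies (2).

**Proof.** The first identity follows from $(p^\gamma w)'=p^{\gamma-1}F$. Since $pB_{j,n}'=jB_{j,n}-(j+1)B_{j+1,n}$,
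$$f_j=(\gamma+j)\beta_j-j\beta_{j-1}=c_N\frac{j!}{(\gamma)_j}(\rho_j-\rho_{j-1}),\qquad\rho_{-1}:=0.\tag{3}$$
Summing gives the second identity.

Choose an integer $L\ge1$ with $L\kappa_0>d$. The polynomial $v=w-w_{\gamma,LN}$ has degree below $LN$ and is $O(e^{-dN})$ on $[p_0,1]$. Since
$$F=\gamma v+pv'+c_{LN}(1-p)^{LN-1},$$
(F2) gives the first bound in (2). The second follows from $1-\delta\le w(1)\le\|F\|_{[0,1]}/\gamma$. ∎

### A.3 Proof of Theorem 3.1

**Restatement.** No stable sequence has exponent above $\kappa(p_0)$, and a vanishing relative perturbation of RL2ML attains it.

**Proof.** By (3), stable tables have $|F|_n\le e^{o(N)}$. If $\delta\le e^{-dN}$ along a subsequence, then (2) and Lemma A.1 give $d\le\kappa(p_0)$. This proves part 1.

For part 2, fix $0<d<\kappa(p_0)$ and $0<\varepsilon<1/2$. By continuity of $\kappa$, some member of some $\mathcal P_m$ is at most $e^{-dm}$ in modulus on an interval $[p',1]$ with $p'<p_0$. Apply (F4) to it with $\tau$ close to $1$. We obtain a polynomial $P$ with $P(0)=1$ and $\|P\|_{[p_0,1]}\le e^{-dm}$, such that the coefficients of $\tilde P$ are bounded in modulus by those of $(1+\tau t)^m$.

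Let $R(x)=\sum_{l=0}^LR_lx^l$ be a real polynomial to be chosen. Put $k=\lfloor(n-L)/m\rfloor$, and define $H=\sum_jh_j^{(n)}B_{j,n}$ by
$$\tilde H(t)=R(nt)\,\tilde P(t)^k.$$
Then $H(p)=P(p)^k\sum_lR_l(np)^l(1-p)^{n-km-l}$, so
$$\|H\|_{[p_0,1]}=O(n^Le^{-dn}).\tag{4}$$

We next find the limit of the coefficients. Since $km\le n-l$ for $l\le L$,
$$|h_j^{(n)}|\le\sum_{l\le\min(j,L)}|R_l|\,n^l\tau^{j-l}\binom{n-l}{j-l}\Big/\binom nj\le C(1+j)^L\tau^j,$$
with $C$ independent of $n$ and $j$. Also $\tilde H(x/n)\to R(x)e^{\xi x}$ locally uniformly, where $\xi=\tilde P'(0)/m\in[-\tau,\tau]$. Hence
$$h_j^{(n)}\to\sum_lR_l\,\partial_\xi^l\xi^j.$$
Fix $1<\sigma<1/\tau$. By dominated convergence, this limit also holds in the sequence space with norm $\sum_j\sigma^j|h_j|$.

The sequences $(\partial_\xi^l\xi^j)_{j\ge0}$, for $l\ge0$, span a dense subspace of that space. To see this, let a continuous functional $(z_j)$ annihilate all of them. Then $z_j=O(\sigma^j)$, so $\sum_jz_jx^j$ is analytic in $|x|<1/\sigma$. All its derivatives vanish at $\xi$, and therefore $z=0$.

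We can thus choose $R$ so that, for all large $n$, the sequence $h^{(n)}$ is as close as we wish to $(1,0,0,\dots)$ in this norm. Take the table with kernel $c_NH$. Since $(\gamma)_j/j!$ grows at most polynomially, (1) shows that we can arrange
$$|\rho_j-1|\le\varepsilon\quad\text{and}\quad j\,|\rho_j-\rho_{j-1}|\le\varepsilon\qquad(0\le j\le n).\tag{5}$$

Finally divide the table by $\rho_n=w(1)$, which makes $\alpha_N=1$. By (1) and (4), its error is at most $2c_N\|H\|_{[p_0,1]}/\gamma\le e^{-dN+o(N)}$. Letting $d\uparrow\kappa(p_0)$ and $\varepsilon\downarrow0$ sufficiently slowly with $N$ proves part 2. ∎

### A.4 Proof of Theorem 3.2

**Restatement.** The exponent equals $\kappa_\infty$ exactly when $p_0\ge1/4$. Below $1/4$ it is given by the two branches, and it equals $\pi^2p_0/2+O(p_0^2)$ near $0$.

**Proof.** Continuity and $\kappa\le\kappa_\infty$ were shown in (F1). Step 1 completes part 1. Steps 2 and 3 establish properties of $s$, Steps 4 and 5 prove the formula, and Step 6 determines its range and asymptotics.

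*Step 1: the threshold $1/4$.* Let $P$ be the Chebyshev polynomial of degree $m$ for $[p_0,1]$, normalized by $P(0)=1$. Then
$$\|P\|_{[p_0,1]}=\frac1{\cosh m\kappa_\infty},\qquad f_1=1+\frac{P'(0)}m=1-\frac{\tanh m\kappa_\infty}{\sqrt{p_0}}.$$
All $m$ roots of $\tilde P$ are positive, so Maclaurin's inequality gives $|f_j|\le|f_1|^j$. If $p_0\ge1/4$, then $|f_1|\le1$. Hence $P\in\mathcal P_m$ and $\kappa=\kappa_\infty$.

Conversely, put $Q(z)=\log(|z|+|1-z|)$. Apply the sub-mean inequality at $0$ to $\frac1m\log|P|$ for minimizers $P\in\mathcal P_m$, and let $m\to\infty$. By (F1) and (F3), the function $\min(g-\kappa,Q)$ has nonnegative mean on each circle $|z|=\varepsilon<p_0$. If $\kappa=g(0)$, then $g-\kappa$ has mean zero, which forces $g-g(0)\le Q$ on the circle. Taking $z=-\varepsilon$ and $\varepsilon\to0$ gives $1/\sqrt{p_0}\le2$.

*Step 2: existence and boundary values of $s$.* Substituting $t=a\sin\psi$ gives
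$$h(0)=\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}(a\sin\psi)}{\sin\psi\,\sqrt{1-(a/b)^2\sin^2\psi}}\,d\psi.\tag{6}$$
As $b$ increases from $a$ to $\infty$, this decreases strictly from $\infty$ to $\arcsin a$. The last value is checked by differentiating in $a$. On branch II, $s_0(0)$ increases from $0$ to $2\arcsin a$ as $b$ goes from $1$ to $\infty$. On either branch, therefore, $s(0)=0$ has a unique solution $b$, which is continuous in $a$.

In the variable $v=\zeta^2$, the function $h$ is a Cauchy integral times $\sqrt{v+a^2}\sqrt{v+b^2}$. This factor cancels the inverse square-root singularity of the integral at $v=-a^2$. By the Plemelj formulas [16], $h$ is continuous on the closed half-plane $\operatorname{Re}\zeta\ge0$, and $\operatorname{Im}h(it)=-\operatorname{artanh}t$ for $0\le t\le a$. Directly from the definition, $h(it)$ is a negative multiple of $i$ for $a<t<b$, and $0\le h(it)\le h(\infty)$ for $t\ge b$.

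On branch II, consider the argument of the arctangent at $\zeta=it$. It is positive for $t<a$. On $(a,b)$ it climbs the imaginary axis, passing $i$ at $t=1$. For $t>b$ it is positive and decreasing.

Let $a'=a$ on branch I and $a'=1$ on branch II, and put $y(t)=\operatorname{Im}s(it)$. We have shown that $y\ge0$ for $t\ge0$, and that
$$\begin{aligned}y(t)&=\operatorname{artanh}t&&(0\le t\le a),&\qquad\operatorname{Re}s(it)&=0&&(a<t<a'),\\ \operatorname{Re}s(it)&=\pi&&(a'<t<b),&s(it)&\in[\phi,\pi]&&(t\ge b).\end{aligned}\tag{7}$$
Moreover $\operatorname{Re}s$ is bounded. The function $s$ is continuous on the closed half-plane, except for logarithmic singularities at $\pm i$ on branch II.

As a function of $v$, $s$ is analytic off $[-b^2,0]$, including at infinity. Cauchy's formula gives
$$s(\zeta)=\phi-\frac2\pi\int_0^b\frac{t\,y(t)}{\zeta^2+t^2}\,dt.$$
Setting $\zeta=0$, and separately integrating over $\zeta>0$, yields
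$$\phi=\frac2\pi\int_0^b\frac{y(t)}t\,dt,\qquad\Lambda:=\int_0^\infty(\phi-s(x))\,dx=\int_0^by(t)\,dt.\tag{8}$$
Thus $\phi>0$, and $\phi<\pi$ because $h(\infty)>0$. Set $p_0=\sin^2(\phi/2)$.

*Step 3: two sign conditions.* We claim that
$$\operatorname{Re}s(it)>0\quad(0<t<a),\qquad y(t)\ge\operatorname{artanh}t\quad(0\le t<a').\tag{9}$$
Regard $D=s(\zeta)-\arctan\zeta$ as a function of $v$. By (7) it is real on $(-a^2,\infty)$, so it extends analytically across that interval, with $D(0)=0$. The function
$$G(v)=\frac{D(v)}{v}\,\frac{\sqrt{v+b^2}}{\sqrt{v+a^2}}$$
is analytic off $(-\infty,-a^2]$ and is $O(1/|v|)$ at infinity. Its boundary singularities are logarithmic or of inverse square-root type.

Take $v=-t^2+i0$. For $a<t<b$, $G$ is a positive multiple of $iD$. Here $\operatorname{Re}D\ge0$ by (7), because $\operatorname{Re}\arctan(it)$ is $0$ for $t<1$ and $\pi/2$ for $t>1$. For $t>b$, $G$ is a positive multiple of $-D$, and $\operatorname{Im}D=-\operatorname{Im}\arctan(it)<0$. Hence $\operatorname{Im}G\ge0$ on the upper edge of the cut, and it vanishes for $a<t<a'$. Cauchy's formula now gives
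$$G(v)=\frac1\pi\int_{-\infty}^{-a'^2}\frac{\operatorname{Im}G(x+i0)}{x-v}\,dx<0\qquad(v>-a'^2).$$
This means that $D>0$ for $0<t<a$ and $\operatorname{Im}D>0$ for $a<t<a'$, which proves (9).

*Step 4: $\kappa(p_0)\le\Lambda$.* For $z=\sin^2(\omega/2)$ we have $|z|+|1-z|=\cosh(\operatorname{Im}\omega)$. Put $I(t)=\int_0^t\operatorname{artanh}x\,dx$. For $0\le t\le1$ and real $\eta$,
$$t\eta-I(t)\le\log\cosh\eta,\quad\text{with equality when }t=\tanh\eta.\tag{10}$$

Suppose that some $P\in\mathcal P_m$ has $\|P\|_{[p_0,1]}<e^{-m\Lambda}$. On the right half-plane define
$$W(\zeta)=P\bigl(\sin^2(s(\zeta)/2)\bigr)e^{m\Psi(\zeta)},\qquad\Psi(\zeta)=\zeta s(\zeta)-\int_0^\zeta s.$$
Then $\operatorname{Re}\Psi(it)=\int_0^ty-t\,y(t)$, and $\Psi\to\Lambda$ at infinity. So $W(0)=1$ and $|W(\infty)|<1$, and $W$ is not constant. By conjugation symmetry, it suffices to examine the boundary points $it$ with $t\ge0$.

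- For $t\le a$, (F3), (7) and (10) give $|W(it)|\le1$.
- For $t\ge b$, (7) and (8) give $|W(it)|\le\|P\|_{[p_0,1]}e^{m\Lambda}<1$.
- For $a<t<b$, the value $\sin^2(s/2)$ is real. Also $\operatorname{Im}\Psi(it)=t\operatorname{Re}s(it)-\int_0^t\operatorname{Re}s(ix)\,dx$ is constant, apart from a jump of $\pi$ at $t=1$ on branch II. So $W(it)$ lies on a fixed line through $0$, and Schwarz reflection continues $W$ across this segment with $|W|$ symmetric. On branch II the point $i$ is a removable singularity: there $\operatorname{Im}s\to+\infty$ and $\operatorname{Re}\Psi=-\operatorname{Im}s+O(1)$, so $W$ is bounded by (F3).

The maximum of $|W|$ on the closed half-plane cannot lie in the interior or on the reflected segments. Hence $|W|\le1$ throughout.

However, $s=\arctan\zeta+D(\zeta^2)$ is analytic at $0$ and vanishes there. Both $\sin^2(s/2)$ and $\Psi$ are therefore $O(\zeta^2)$, and $W=1+c\zeta^k+\cdots$ with $c\ne0$ and $k\ge2$. Along some ray in the right half-plane $\operatorname{Re}(c\zeta^k)>0$, which gives $|W|>1$ near $0$. This contradiction shows that $e_m(p_0)\ge e^{-m\Lambda}$ for every $m$.

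*Step 5: $\kappa(p_0)\ge\Lambda$.* Put $\varrho(t)=\operatorname{Re}s(it)/\pi$. By (7) and (9), this density is bounded and nonnegative, and it equals $1$ on $(a',b)$. The Poisson formula gives $s(\zeta)=\int_0^\infty2\zeta(\zeta^2+t^2)^{-1}\varrho(t)\,dt$, and so
$$\int_0^\zeta s=\int_0^\infty\log(1+\zeta^2/t^2)\,\varrho(t)\,dt.\tag{11}$$
Taking real parts as $\zeta\to i\xi$, with $\xi$ real, gives
$$V(\xi):=\int_0^\infty\log|1-\xi^2/t^2|\,\varrho(t)\,dt=-\int_0^{|\xi|}y.$$
By (8) and (9), $V(\xi)\le-I(|\xi|)$ for $|\xi|\le a'$, and $V(\xi)=-\Lambda$ for $|\xi|\ge b$.

Let $\nu(t)=m\int_0^t\varrho$, with $m$ so large that $\nu(a)>1$. Choose $\vartheta\in[0,1)$ such that $\nu(t)-mt\in\vartheta+\mathbb Z$ on $(a',b)$. For $k\ge0$, let $t_k$ be the least solution of $\nu(t)=k+\vartheta$. Define the even entire function
$$E(\xi)=\Bigl(\frac{\sin\xi}\xi\Bigr)^4\prod_{k\ge1}\Bigl(1-\frac{\xi^2}{t_k^2}\Bigr).$$
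By the choice of $\vartheta$, it vanishes at every point $j/m\in(a',b)$ with $j$ an integer.

Each term $\log(1+|\xi|^2/t_k^2)$ is at most the $\nu$-integral of $\log(1+|\xi|^2/t^2)$ over $[t_{k-1},t_k]$. Since $s\le\phi$ on the positive axis, (11) shows that $E$ has exponential type at most $m\phi+4$.

For real $\xi>0$, the function $\ell(t)=\log|1-\xi^2/t^2|$ decreases on $(0,\xi)$ and increases on $(\xi,\infty)$. Bound $\ell(t_k)$ by its $\nu$-integral over $[t_{k-1},t_k]$ if $t_k<\xi$, and over $[t_k,t_{k+1}]$ if $t_k>\xi$. These cells do not overlap, and they omit a set of $\nu$-mass at most $2$. On the omitted set use
$$-\ell(t)\le\log\Bigl(1+\frac\xi{|t-\xi|}\Bigr)\le\log(1+m\xi)+\log^+\frac1{m|t-\xi|}.$$
The last term has $\nu$-integral at most $2\sup\varrho$. Therefore, with $C$ independent of $m$,
$$|E(\xi)|\le Cm^2(1+|\xi|)^{-2}e^{mV(\xi)}\qquad(\xi\in\mathbb R).\tag{12}$$

By the Paley–Wiener theorem, for large $m$ the numbers $E(j/m)$ are the Fourier coefficients of a function supported in $|\omega|\le\phi+4/m<\pi$. The absolutely convergent series $\sum_{j\in\mathbb Z}E(j/m)e^{ij\omega}$ thus vanishes for $\phi+4/m\le\omega\le\pi$. Define a real polynomial $P$ of degree at most $m$ by
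$$P\bigl(\sin^2(\omega/2)\bigr)=\sum_{|j|\le ma'}E(j/m)e^{ij\omega}.$$
This sum has three properties.

- Its mean over a period is $E(0)=1$, so $\|P\|_{[0,1]}\ge1$.
- By (10) and (12), it is $O(m^3\cosh^m(\operatorname{Im}\omega))$ for complex $\omega$. So $|P|_m=O(m^4)$ by (F3).
- On $[\phi+4/m,\pi]$ it equals $-\sum_{|j|\ge mb}E(j/m)e^{ij\omega}$, which is $O(m^3e^{-m\Lambda})$ by (12).

Lemma A.1 gives $\kappa(p')\ge\Lambda$ for every $p'\in(p_0,1)$. Continuity gives $\kappa(p_0)\ge\Lambda$.

*Step 6: range and asymptotics.* On branch I, (6) gives $\pi\le\arcsin a/\sqrt{1-a^2/b^2}$. Hence $b=a+O(a^3)$ as $a\to0$. For $a<t<b$, the definition of $h$ gives
$$0\le y(t)\le\frac{\operatorname{artanh}a}{\pi}\int_{-\infty}^{a^2}\frac{\sqrt{t^2-a^2}}{\sqrt{a^2-x}\,(t^2-x)}\,dx=\operatorname{artanh}a.$$
By (8), $\phi=2a/\pi+O(a^3)$ and $\Lambda=a^2/2+O(a^4)$. Thus $p_0=a^2/\pi^2+O(a^4)$, which proves part 3.

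On branch II, for fixed $b>1$ we have $s(0)/a\to2\sqrt{1-b^{-2}}-1$ as $a\to0$. So the root $b$ tends to $2/\sqrt3$. Then $\phi\to\pi/3$, that is, $p_0\to1/4$.

As $a\to1$, the values $s_0(0)$ and $s_0(\infty)$ on branch II tend to $\pi$, locally uniformly in $b>1$. The values $h(0)$ and $h(\infty)$ extend continuously to $a=1$, $b>1$. On both branches, therefore, $b$ tends to the unique root of $h(0)=\pi$ at $a=1$, and $\phi$ has the same limit. The intermediate value theorem completes part 2. ∎

### A.5 Proof of Proposition 3.3

**Restatement.** An estimator with $\|\hat g\|\le A\max_i\|S_i\|$ and relative bias at most $\delta$ yields a table with error at most $\delta$ and scale at most $(N+1)A$.

**Proof.** Fix $p\in[p_0,1)$ and a large $M$. Take three responses with probabilities $p$, $1-p-p/M$, $p/M$, rewards $1,0,0$, and features $1,0,-M$. The feature has mean zero, so it is the score of the corresponding softmax family at $\theta=0$. The target gradient is $p^{1-\gamma}$.

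Let $u_k$ be the conditional mean of $\hat g$ given $k$ successes and no draw of the third response. Let $Mv_{k,M}$ be the conditional mean given $k$ successes and exactly one such draw. Neither depends on $p$, and $u_k$ does not depend on $M$. Moreover $u_0=0$ and $|u_k|,|v_{k,M}|\le A$. Groups with two or more draws of the third response contribute $O(1/M)$ to $\mathbb E\hat g$.

Let $M\to\infty$ along a sequence on which every $v_{k,M}$ converges, to $v_k$ say. Then
$$\mathbb E\hat g\to\sum_ku_kB_{k,N}(p)+Np\sum_kv_kB_{k,N-1}(p)=\sum_{K=1}^N(u_K+Kv_{K-1})B_{K,N}(p).$$
The table $\alpha_K=u_K+Kv_{K-1}$ has the required properties. The error bound at $p=1$ follows by continuity. ∎

### A.6 Proof of Theorem 4.1

**Restatement.** Monotone tables attain the exponent $\kappa$ when $\gamma\ne1$, and cannot exceed $\kappa_0$ when $\gamma=1$.

**Proof.** By (5), the tables of Appendix A.3 are positive and satisfy
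$$\frac{\alpha_{K+1}}{\alpha_K}=\frac{K+1}{K+\gamma}\cdot\frac{\rho_K}{\rho_{K-1}}=1+\frac{1-\gamma+o(1)}{K+\gamma},$$
uniformly in $K$. This proves both claims for $\gamma\ne1$.

Let $\gamma=1$, and suppose that monotone tables have $\delta\le e^{-dN}$ along a subsequence, with $d>\kappa_0$. By (3), $f_j=N(\alpha_{j+1}-\alpha_j)$ for $j\ge1$. Hence $\tilde F=f_0\pm\psi$, where $\psi$ has nonnegative coefficients and no constant term.

Put $t_0=p_0/q_0$ and $t_1=(1+1/N)t_0$. At both points, (2) gives $|\tilde F|\le e\,q_0^{-n}e^{-dN+o(N)}$, which is exponentially small. Since $\psi(t_1)\ge(1+1/N)\psi(t_0)$,
$$\psi(t_0)\le N\,|\tilde F(t_1)-\tilde F(t_0)|.$$
So $\psi(t_0)$ is exponentially small, and then so is $f_0$. It follows that $\|F\|_{[0,p_0]}\le|f_0|+\psi(t_0)\to0$, contradicting (2). ∎

### A.7 Proof of Theorem 4.2 and Corollary 4.3

**Restatement.** The optimal exponent is $\kappa_+$, both for pass@k mixtures and for the constrained Chebyshev problem.

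**Proof.** We work in the variable $q=1-p$.

*Step 1: the potential.* On the unit disc slit along $[0,q_0]$, define
$$u(q)=\operatorname{Re}\int_1^q\frac{p_0\,dz}{\sqrt{z(z-q_0)(1-q_0z)}},$$
with the root positive on $(q_0,1)$. At $z=e^{i\psi}$ the differential equals $ip_0\,d\psi/|z-q_0|$, and it is also imaginary along the slit. So $u$ is single-valued and harmonic, vanishes on the unit circle, and is constant on the slit. Its outward derivative on the circle is $p_0/|q-q_0|\le1$, with equality at $q=1$.

By the symmetry $z\mapsto1/z$, the integral over $[q_0,1]$ is half the integral over $[q_0,1/q_0]$. The substitution $z=q_0\sin^2\psi+q_0^{-1}\cos^2\psi$ and Gauss's formula for the AGM then give the value on the slit:
$$u=-p_0\int_0^{\pi/2}\frac{d\psi}{\sqrt{\cos^2\psi+q_0^2\sin^2\psi}}=-\kappa_+.$$

*Step 2: propagation of smallness.* Let $H=H_N$ be polynomials of degree at most $N$. Assume that $|H|\le e^{o(N)}$ on the unit disc, and that $|H|\le e^{-dN+o(N)}$ on $[0,q_0]$ with $d>\kappa_+$. We claim that $\|H\|_{[0,1]}\to0$.

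Put $\tau=d/\kappa_+>1$. The maximum principle gives $\frac1N\log|H|\le\tau u+o(1)$ on the disc. The radial derivative of $\tau u-\log|q|$ is positive near $q=1$. So for a small disc $U$ centered at $1$, this function is negative at the points of $\overline U$ with $|q|<1$.

The function $q^{-N}H(q)$ is analytic on $U\cup\{|q|>1\}\cup\{\infty\}$. Its modulus is at most $e^{o(N)}$ on the boundary of this domain, and is exponentially small on a fixed arc of that boundary. By the two-constants theorem, it is exponentially small on a fixed neighborhood of $1$. On the rest of $[0,1]$, $u$ is bounded above by a negative constant. This proves the claim.

*Step 3: the lower bound.* Suppose that mixtures have $\delta\le e^{-dN}$ along a subsequence, with $d>\kappa_+$. Put $\hat w(q)=w(1-q)$. For large $N$, let $r$ be the largest number in $[q_0,1]$ with $\hat w(r)\le N^{2\gamma}$.

Because $\hat w$ has nonnegative coefficients, $\hat w$ and $\hat w'$ are polynomially bounded on $|q|\le r$. Together with (2), this lets us apply Step 2 to $H(q)=F(1-rq)$. Hence $\|F\|_{[1-r,1]}\to0$, and (1) gives $(1-r)^\gamma\hat w(r)\to1$.

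Thus $r<1$, so $\hat w(r)=N^{2\gamma}$ and $1-r\sim N^{-2}$. It follows that $\hat w(1)\le r^{-N}\hat w(r)=O(N^{2\gamma})$. Step 2 now applies to $F(1-q)$ itself and gives $\|F\|_{[0,1]}\to0$. This contradicts (2).

*Step 4: the construction.* Fix $\tau\in(0,1)$. Let $u_\tau=\tau u$ on the unit disc and $u_\tau=\log|q|$ outside it. This continuous function is subharmonic, since it is minimal on the slit and its radial derivative jumps upward across the circle. Hence
$$u_\tau(q)=c+\int\log|q-z|\,d\mu(z)$$
for a constant $c$ and a probability measure $\mu$ on the union of the slit and the circle. The inner radial derivative at the circle is at most $\tau<1$. So there are $r\in(q_0,1)$ and $\eta>0$ with $u_\tau\ge\log r+\eta$ on $|q|=r$.

Choose $\Pi(q)=e^{cN}\prod_{i=1}^N(q-z_i)$, with zeros in the support of $\mu$ whose empirical measures converge weakly to $\mu$. Then $\frac1N\log|\Pi|\to u_\tau$ uniformly on $|q|=r$. Also $\frac1N\log|\Pi|\le u_\tau+o(1)$ uniformly on the closed unit disc, by the principle of descent [14] and continuity of $u_\tau$.

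The truncation tail $T(q)=\sum_{j\ge N}(\gamma)_jq^j/j!$ has modulus at most $r^Ne^{o(N)}$ on $|q|=r$. Define
$$L(q)=\frac1{2\pi i}\oint_{|z|=r}\frac{\Pi(z)-\Pi(q)}{z-q}\,\frac{T(z)}{\Pi(z)}\,dz,\qquad J(q)=\frac1{2\pi i}\oint_{|z|=r}\frac{T(z)}{\Pi(z)}\,\frac{dz}{z-q}.$$
Then $L$ is a polynomial of degree below $N$. By Cauchy's formula, $L=T-\Pi J$ for $|q|<r$ and $L=-\Pi J$ for $|q|>r$.

On both the slit and the unit circle, $|J|\le e^{-\eta N+o(N)}$. The bound on the slit gives $\|T-L\|_{[0,q_0]}\le e^{-\tau\kappa_+N}$ for large $N$. The bound on the circle shows that every coefficient of $L$ has modulus at most $e^{-\eta N+o(N)}$. Both conclusions survive replacing the coefficients by their real parts.

Take $w(p)=w_{\gamma,N}(p)+L(1-p)$. Its error is at most $e^{-\tau\kappa_+N}$. Since $(\gamma)_j/j!\ge\gamma/j$ for $j\ge1$, each RL2ML mixture weight changes by a factor $1+o(1)$ and stays positive. Letting $\tau\uparrow1$ sufficiently slowly proves the theorem.

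For the corollary, Step 2 gives the lower bound because $P(1)=1$. For the upper bound, take $\gamma=1$ and
$$P(q)=q^N-(1-q)L(q)=(1-q)\bigl(T(q)-L(q)\bigr).$$
This polynomial has $P(1)=1$, coefficient norm $1+o(1)$, and $\|P\|_{[0,q_0]}\le e^{-\tau\kappa_+N}$, for any fixed $\tau<1$. ∎
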